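\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\x}{\vec x}
\newcommand{\y}{\vec y}
\newcommand{\z}{\vec z}
\newcommand{\ev}{\vec e}
\newcommand{\uu}{\vec u}
\newcommand{\vv}{\vec v}
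\newcommand{\A}{\vec A}
\newcommand{\B}{\vec B}
\newcommand{\HH}{\vec H}
\newcommand{\MM}{\vec M}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\begin{document}

\title{Deterministic $\ell_1$-stable recovery from $(2+\eps)S$ measurements
for hierarchical sparsity with bounded branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchically sparse vector has at most $s_l$ active sub-blocks out of
$n_l$ on each level $l$, and thus at most $S=s_1\cdots s_L$ non-zero entries
among $N=n_1\cdots n_L$. Kronecker product measurements for deep hierarchies
can be certified efficiently, but the known certificate needs at least order
$S^2$ rows. We show that this overhead can be removed, down to the optimal
leading constant, when errors are measured in the $\ell_1$-norm. Assume that
$2\le s_l\le n_l\le\bar n$ on all levels, or only on the lowest
$(\log\log N)^{13}$ of them. For fixed $\eps>0$ and $\bar n$, we construct in
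deterministic polynomial time a matrix with at most $(2+\eps)S$ rows and a
polynomial-time decoder. For every signal, the $\ell_1$-error is at most a
constant times the sum of the noise, the model mismatch and a chosen numerical
tolerance. The constant depends only on $\eps$ and $\bar n$. If $n_l\ge2s_l$ on
some level, then $2S$ rows are necessary even without noise. The main tool is
an explicit replacement for the outer factor of a Kronecker product. Our
constants are large, and we do not obtain a Euclidean restricted isometry
property.
\end{abstract}

\section{Introduction}

Compressed sensing asks how few linear measurements $\y=\bPhi\x+\ev$ suffice
to reconstruct a structured vector $\x\in\RR^N$ in a way that tolerates the
noise $\ev$. If $\x$ has $S\le N/2$ non-zero entries at unknown positions,
then $2S$ measurements are needed just to tell different signals apart.
Prony's method attains this number, but stable recovery of all $S$-sparse
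vectors requires order $S\log(N/S)$ measurements \cite{DIPW,FR}. Matrices of
that size are usually drawn at random, and no efficient way of confirming the
success of the draw is known. Deciding the restricted isometry property (RIP),
the standard sufficient condition, is NP-hard \cite{BDMS,TP}.

Ideally one would have a deterministic matrix, an efficient decoder, stability
and close to $2S$ rows, all at once. We show that this is possible for
hierarchically sparse signals with bounded branching, with stability in the
$\ell_1$-norm.

\subsection{Hierarchically sparse vectors}

Hierarchical sparsity is an instance of model-based compressed sensing
\cite{BCDH}. It describes, for example, a network in which few users are
active and each active user sends a structured message \cite{HiHTP,RFKEW}.

\begin{definition}[Hierarchical sparsity]
Let $1\le s_l\le n_l$ for $l=1,\dots,L$. Index the entries of a vector by the
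leaves of the rooted tree in which every vertex of depth $l-1$ has $n_l$
children. A set of leaves is a \emph{hierarchical support} if, for all $l$,
every vertex of depth $l-1$ has at most $s_l$ children whose subtrees meet the
set. We write $\Sigma_{\vec s}$ for the real vectors with such a support, and
\[
 N=n_1\cdots n_L,\qquad S=s_1\cdots s_L .
\]
\end{definition}

We say that a level has \emph{bounded branching} if
$2\le s_l\le n_l\le\bar n$ for a fixed $\bar n$. When all levels do, there are
only $2^{O(S)}$ supports, although $S$ may be a small power of $N$. A Gaussian
matrix with $O(S)$ rows then has the hierarchical RIP (HiRIP) with high
probability, and hierarchical thresholding recovers the signal \cite{HiHTP}.

\subsection{Certified measurements}

Roth, Flinth, Kueng, Eisert and Wunder \cite{RFKEW} proved that a Kronecker
product of RIP matrices has the HiRIP; see \cite{FGREW} for an extension. They
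proposed to certify a large system by testing its small factors exhaustively,
which takes polynomial time in deep hierarchies. As they point out, the errors
of the $L$ factors accumulate, so that in this regime the guarantee needs at
least order $S^2$ rows. This leaves the question of how many measurements a
guaranteed system really needs.

One can also ignore the hierarchy. Explicit Euclidean RIP matrices that beat
the quadratic bound are known for mild compression \cite{BDFKK}, and a recent
family has $S^{3/2+o(1)}$ rows \cite{KM}. In the $\ell_1$-norm, explicit
expanders come much closer to linear, for instance with
$S\,2^{O((\log\log N)^3)}$ rows \cite{BGIKS}. No method of this kind can go
below order $S\log(N/S)$. Expanders adapted to a sparsity model can do so, but
those of Refs.~\cite{IR,BBC} are random.

For hierarchies with bounded branching we construct a deterministic matrix
with $(2+\eps)S$ rows, and a decoder that achieves
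\[
 \norm{\hat\x-\x}_1\le
 C\Big(\min_{\z\in\Sigma_{\vec s}}\norm{\x-\z}_1+\norm{\ev}_1\Big)
\]
to any desired precision, where $C=C(\eps,\bar n)$. To our knowledge, no
deterministic polynomial-time construction with $O(S)$ rows and bounded $C$
was known for this model. Nor are we aware of an efficient stable decoder at
$(2+\eps)S$ rows for a random matrix.

We start from the factorisation
$\A\otimes\B=(\A\otimes\Id)(\Id\otimes\B)$ and replace $\A\otimes\Id$. There
are three steps.
\begin{enumerate}
\item A \emph{router} hashes different coordinates of a block with different
hash functions. Its output is only a constant factor longer than the active
part of the input, and has hardly more non-zero entries.
\item This output is compressed by a stable real version of the
Alon--Edmonds--Luby construction \cite{AEL,GI}. An entry at a known position
costs one measurement, and an entry at an unknown position costs two.
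\item Used naively, these steps would double the number of rows at every
application. We therefore transmit half of the inner measurements at a small
amplitude, in the spirit of superposition coding \cite{Cover}. The other half
locates the blocks, and the factor two is paid only once.
\end{enumerate}
Our router is decoded by a variant of the median-based algorithms of
Refs.~\cite{BIR,BBC}. Its analysis uses acyclic hash graphs, as in Price's set
query algorithm \cite{Price}, and the bucket splitting familiar from hashing
\cite{DR}.

Section~\ref{sec:main} states the results and shows how a router adds levels
to a measurement scheme. Section~\ref{sec:routers} constructs routers,
completes the proofs and discusses optimality.

\section{Main Results}\label{sec:main}

From now on $\norm{\cdot}$ is the $\ell_1$-norm or the induced matrix norm,
i.e., the largest $\ell_1$-norm of a column. We write $[n]=\{1,\dots,n\}$ and
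take logarithms to base two. The vector $\x|_J$ retains the entries, or the
blocks, indexed by $J$ and is zero elsewhere.

\begin{definition}[Stable decodability]
Let $0\in\Sigma\subseteq\RR^d$. A matrix $\bPhi$ is \emph{$C$-decodable} on
$\Sigma$ if $\norm{\bPhi}\le C$ and a polynomial-time algorithm, given
$t\in\NN$ and $\y=\bPhi\x+\ev$ for any $\x\in\Sigma$ and any $\ev$, returns
$\hat\x$ with
\[
 \norm{\hat\x-\x}\le C\big(\norm{\ev}+2^{-t}\norm{\x}\big).
\]
\end{definition}

All our matrices are rational. Running times are polynomial in the size of the
matrix, in $t$ and in the bit length of $\y$, for fixed constants such as
$\eps$ and $\bar n$. The decoders consist of polynomially many matrix-vector
products, sorting steps and $\ell_1$-regressions, so we only analyse their
error. Viewing $\bPhi\x$ also as a noisy measurement of $\x'$ and letting
$t\to\infty$ shows that decodability implies
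\begin{equation}\label{eq:lower}
 \norm{\x-\x'}\le C\norm{\bPhi(\x-\x')}\qquad(\x,\x'\in\Sigma).
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
For every $\eps\in(0,1]$ and $\bar n\ge2$ there is a constant $C$ with the
following property. Suppose that $N\ge4$ and
\begin{equation}\label{eq:hyp}
 2\le s_l\le n_l\le\bar n\quad\text{for all }l>L-(\log\log N)^{13}.
\end{equation}
Then a matrix $\bPhi$ with at most $(2+\eps)S$ rows and $\norm{\bPhi}\le1$ can
be constructed deterministically in time polynomial in $N$, such that:
\begin{enumerate}
\item For all $\x\in\RR^N$, $\ev$ and $t$, a polynomial-time decoder computes
from $\bPhi\x+\ev$ a vector $\hat\x$ with
\[
 \norm{\hat\x-\x}\le
 C\big(\dist(\x,\Sigma_{\vec s})+\norm{\ev}+2^{-t}\norm{\x}\big),
\]
where $\dist$ is the $\ell_1$-distance.
\item A submatrix $\bPhi_1$ with at most $(1+\eps)S$ rows satisfies
$\norm{\x}/C\le\norm{\bPhi_1\x}\le\norm{\x}$ for all $\x\in\Sigma_{\vec s}$.
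\end{enumerate}
\end{theorem}

Condition \eqref{eq:hyp} holds whenever all levels have bounded branching, but
it leaves the higher levels unrestricted. The columns of $\bPhi$ have
Euclidean norm at most one, and $\norm{\ev}\le\sqrt{3S}\norm{\ev}_2$. The
first statement therefore includes the usual form of the $\ell_1$-error bound
under Euclidean noise. For complex signals one decodes the real and imaginary
parts separately.

Our second result says that the outer factor of a Kronecker product can be
replaced by an explicit operator, with no logarithmic overhead, once the
blocks are moderately long.

\begin{theorem}[Explicit outer level]\label{thm:outer}
For every $\eps\in(0,1]$ and $C_B$ there is a constant $C$ with the following
property. Let $\B\in\RR^{m\times d}$ be $C_B$-decodable on $\Sigma$. Let
$s\le n$, $n\ge4$ and $m\ge2^{(\log\log n)^{13}}$. Then one can construct in
deterministic polynomial time a matrix $\MM$ with at most $(2+\eps)sm$ rows
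such that $\MM(\Id_n\otimes\B)$ is $C$-decodable on the vectors with $n$
blocks in $\Sigma$, at most $s$ of which are non-zero.
\end{theorem}

Taking $\B=\Id_m$ gives $(2+\eps)sm$ rows for block-sparse signals with blocks
of this length. For two-level $(s,\sigma)$-sparsity with
$\sigma\ge2^{(\log\log n)^{13}}$, let $\B$ come from an expander with
$O(\sigma\log(ed/\sigma))$ right vertices \cite[Ch.~13]{FR}, as in
Lemma~\ref{lem:sketch} below. This gives $O(s\sigma\log(ed/\sigma))$ rows, the
order achieved by Gaussian matrices \cite{HiHTP}. Only $\B$ has to be
certified, by inspecting $d^{O(\sigma)}$ sets, however large $s$ is.

\subsection{Three decoding lemmas}

A \emph{support family} $\cF$ is a collection of subsets of $[n]$ that is
closed under taking subsets. We use only two kinds: all sets of size at most
$K$, and all hierarchical supports of a given pattern. In both cases a member
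of maximal weight is easy to find, in the second by keeping the heaviest
children from the bottom up \cite{HiHTP}. We write $\cF[\Sigma]$ for the
vectors with $n$ blocks in $\Sigma$ whose non-zero blocks are indexed by a
member of $\cF$.

Let $\cC\subseteq\RR^P$ be a subspace, and let $\Gamma$ map $[n]\times[P]$ to
a finite set of \emph{cells}. The matrix $\vec G$ adds the entry $z_{i,p}$ to
the cell $\Gamma(i,p)$, so $\norm{\vec G}=1$. We call $J\subseteq[P]$
\emph{light} if $\norm{\vec c|_J}\le\norm{\vec c}/12$ for all $\vec c\in\cC$.

\begin{lemma}\label{lem:threshold}
Suppose that for every union $U$ of three members of $\cF$ there are light
sets $J_i$, $i\in U$, such that $\Gamma$ is injective on
$\{(i,p):i\in U,\ p\notin J_i\}$. Then $\vec G$ is $8$-decodable on
$\cF[\cC]$, by Algorithm~\ref{alg:threshold}.
\end{lemma}

\begin{algorithm}[tb]
\caption{(Thresholding with local regression)}
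\label{alg:threshold}
\begin{algorithmic}[1]
\REQUIRE data $\y$, number of iterations $t$
\STATE $\z^0=0$
\FOR{$j=0,\dots,t-1$}
\STATE $\vec r_i=\big((\y-\vec G\z^j)_{\Gamma(i,p)}\big)_{p\in[P]}$ for all $i$
\STATE $\vec a_i=\z^j_i+\argmin_{\vec c\in\cC}\norm{\vec c-\vec r_i}$ for all $i$
\STATE $\Omega=\argmax_{\Omega'\in\cF}\norm{\vec a|_{\Omega'}}$, \quad
       $\z^{j+1}=\vec a|_\Omega$
\ENDFOR
\ENSURE $\z^t$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $\y=\vec G\z+\ev$ and $\vec h=\z-\z^j$. Let $U$ be the union of $\Omega$
and the block supports of $\z$ and $\z^j$. Put $\vec w_i=\vec r_i-\vec h_i$.
For $i\in U$ and $p\notin J_i$, the entry $w_{i,p}$ consists of the noise in
the cell $\Gamma(i,p)$ and of entries $h_{i',p'}$ with $p'\in J_{i'}$ that are
sent to this cell. These cells are distinct, so
\[
 \sum_{i\in U}\norm{\vec w_i|_{J_i^c}}\le\norm{\ev}+\norm{\vec h}/12 .
\]
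The vector $\vec d_i=\vec a_i-\z_i$ lies in $\cC$, and optimality of the
regression gives $\norm{\vec d_i-\vec w_i}\le\norm{\vec w_i}$. Splitting both
sides over $J_i$ and $J_i^c$, we obtain
\[
 \tfrac56\norm{\vec d_i}\le
 \norm{\vec d_i|_{J_i^c}}-\norm{\vec d_i|_{J_i}}
 \le2\norm{\vec w_i|_{J_i^c}} .
\]
By the choice of $\Omega$, the vector $\z^{j+1}$ is at least as close to
$\vec a|_U$ as $\z$ is. Hence
\[
 \norm{\z^{j+1}-\z}\le2\sum_{i\in U}\norm{\vec d_i}
 \le\tfrac25\norm{\vec h}+\tfrac{24}{5}\norm{\ev} .
\]
Iterating gives $\norm{\z^t-\z}\le2^{-t}\norm{\z}+8\norm{\ev}$.
\end{proof}

The next lemma collects known facts about expander matrices in the form we
need. Call $\HH$ a \emph{$k$-sketch} if $\norm{\HH}\le1$, if it is
$8$-decodable on the vectors with at most $k$ non-zero entries, and if
\begin{equation}\label{eq:nsp}
 \norm{\x|_J}\le\norm{\x}/24+2\norm{\HH\x}
 \quad\text{for all $\x$ and }|J|\le k .
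\end{equation}

\begin{lemma}\label{lem:sketch}
For $0<k\le d$, a $k$-sketch on $\RR^d$ with at most
$k\,2^{O((\log\log(4d/k))^3)}$ rows can be constructed in polynomial time. In
particular, for every $\beta>0$ there is $\alpha>0$ such that, for all $d$, we
can construct an $\alpha d$-sketch with at most $\beta d$ rows.
\end{lemma}

\begin{proof}
If $k<1$, no rows are needed. If $3k>d$, take the identity. Otherwise we use
the lossless expanders of Capalbo et al.\ \cite[Sec.~7]{CRVW}. These are
polynomial-time constructible bipartite graphs with $d$ left vertices of
degree $P$, in which every set $U$ of at most $3k$ left vertices has at least
$0.99P|U|$ neighbours. Both $P$ and the number of right vertices divided by
$k$ are at most $2^{O((\log\log(4d/k))^3)}$. We may repeat the edge labels and
give each label its own copy of the right side. This preserves the form of the
bounds, and ensures that $P\ge12$ and that there are no parallel edges.

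Let $\HH$ be the adjacency matrix divided by $P$. By \cite[Thm.~13.11]{FR},
expansion $(1-\eta)P$ on sets of size at most $2k$, with $\eta<1/6$, implies
\[
 (1-4\eta)\norm{\x|_J}\le2\eta\norm{\x|_{J^c}}+\norm{\HH\x}
\]
for $|J|\le k$. With $\eta=0.01$ this gives \eqref{eq:nsp}. By Hall's theorem,
the members of any set of at most $3k$ left vertices can be assigned disjoint
sets of $\lfloor0.99P\rfloor\ge11P/12$ neighbours.
Lemma~\ref{lem:threshold}, with $\cC$ the constant vectors, now gives
decodability.
\end{proof}

The third lemma is the stable version of the Alon--Edmonds--Luby
construction, for errors and erasures.

\begin{lemma}\label{lem:ael}
For every $\beta>0$ there are $q\in\NN$ and $C$ with the following property.
For $V\in\NN$ and $k\ge0$ one can construct in polynomial time a matrix $\A_k$
on $(\RR^q)^V$ with at most $(k+\beta V)q$ rows. Its rows are among those of
$\A_{k'}$ for $k'\ge k$. For every set $E\subseteq[V]$ with $|E|\le k$ that is
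given to the decoder, $\A_k$ is $C$-decodable on the vectors with at most
$(k-|E|)/2$ non-zero blocks outside $E$.
\end{lemma}

\begin{proof}
After padding and replacing $\beta$ by $\beta/4$, we may assume that $V$ is a
square. Let $\alpha$ be given by Lemma~\ref{lem:sketch} for $\beta/2$, and put
$\mu=\beta\sqrt\alpha/8$. A fixed power of the Margulis--Gabber--Galil
expander \cite[Sec.~8]{HLW} gives a $q$-regular bipartite multigraph with $V$
vertices on each side and second singular value at most $\mu q$. Here
$q\ge4/\beta$ depends only on $\beta$.

Place the $q$ entries of each block of $\z$ on the edges of one left vertex.
Every right vertex $v$ then sees a vector $\z^v\in\RR^q$. We measure it with
the first
\[
 r=\min\{q,\lceil(k/V+\beta/4)q\rceil\}
\]
rows of the Vandermonde matrix with nodes $1,\dots,q$. Any $r$ columns of
these rows are independent. We also measure all of $\z$ with an
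$\alpha Vq$-sketch $\HH$ that has at most $\beta Vq/2$ rows. The resulting
matrices are nested and have the stated size.

Let $E'$ index the non-zero blocks outside $E$, and let
$f=1_E+2\cdot1_{E'}$. The \emph{load} of $v$ is the sum of $f$ over its edges.
The mean load is at most $kq/V$, and the squared deviations from the mean sum
to at most $\mu^2q^2\norm{f}_2^2\le4\mu^2q^2V$. So at most $\alpha V$ vertices
are \emph{overloaded}, meaning that their load exceeds $(k/V+\beta/4)q$.

The decoder first computes local estimates $\tilde\z^v$. If $r=q$, it inverts
the Vandermonde matrix. Otherwise let $a$ be the number of edges from $E$ to
$v$. If $a>r$, it returns zero. If $a\le r$, it minimises the residual over
all vectors supported on these $a$ edges and at most $(r-a)/2$ others.

If $v$ is not overloaded, then $\z^v$ is among the candidates and
$\tilde\z^v-\z^v$ is $r$-sparse. The local error is then at most a constant
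times the local noise. At every vertex, $\norm{\tilde\z^v}$ is at most a
constant times the norm of the local data. Hence
$\z-\tilde\z=\vec g+\vec g'$, where $\vec g$ is $\alpha Vq$-sparse,
$\norm{\vec g}=O(\norm{\z}+\norm{\ev})$ and $\norm{\vec g'}=O(\norm{\ev})$.
Subtracting $\HH\tilde\z$ from the sketch leaves $\HH\vec g$ plus noise of
norm $O(\norm{\ev})$. We decode $\vec g$ and add it to $\tilde\z$.
\end{proof}

\subsection{Adding levels without doubling the rows}

\begin{definition}[Router]
Let all members of $\cF$ have size at most $K$. An
\emph{$(m,\eps,C)$-router} for $\cF$ is a pair of matrices
$(\vec R,\vec R')$ on $(\RR^m)^n$ such that
\begin{enumerate}
\item $\vec R$ has at most $CKm$ rows, and at most $(1+\eps)m$ of them depend
on any given block;
\item $\vec R'$ has at most $\eps Km$ rows;
\item the two matrices together are $C$-decodable on $\cF[\RR^m]$.
\end{enumerate}
\end{definition}

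\begin{definition}[Two-tier matrix]
A \emph{two-tier matrix} for $\Sigma$, of width $m$ and constant $C$, is a
matrix with at most $2m$ rows that is $C$-decodable on $\Sigma$ and has a
submatrix $\B_1$ with at most $m$ rows such that
$\norm{\x}\le C\norm{\B_1\x}$ for all $\x\in\Sigma$.
\end{definition}

The first tier $\B_1$ detects a signal, whereas both tiers may be needed to
identify it. The following theorem plays the role of the product formula of
Ref.~\cite{RFKEW}.

\begin{theorem}\label{thm:lift}
For every $\eps\in(0,1]$ and $C_R$ there is $q$ with the following property.
Let $\cF$, with members of size at most $K$, have an
$(m_0,\eps,C_R)$-router. Let $\B$ be a two-tier matrix for $\Sigma$ of width
$m\ge qm_0/\eps$ and constant $C_B$. From these one can compute in polynomial
time a two-tier matrix $\MM(\Id_n\otimes\B)$ for $\cF[\Sigma]$ of width
$(1+11\eps)Km$. Its constant depends only on $\eps$, $C_R$ and $C_B$.
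\end{theorem}

\begin{proof}
Take $q$ from Lemma~\ref{lem:ael} with $\beta=\eps/(2C_R)$. Round $m$ up to
$\bar m=qm'\le(1+\eps)m$, where $m'$ is a multiple of $m_0$. After padding
with zero rows, $\B$ splits into matrices $\B_1,\B_2$ with $\bar m$ rows each,
where $\B_1$ contains the first tier. A direct sum of copies of the given
router is an $(m',\eps,C_R)$-router $(\vec R,\vec R')$.

\emph{The outer operator.}
Let $\uu,\vv\in(\RR^{\bar m})^n$. Cutting every block into $q$ parts turns
each of them into $q$ vectors in $(\RR^{m'})^n$. Apply the router to all $2q$
vectors. For $\uu$, and separately for $\vv$, collect the $q$ outputs of each
row of $\vec R$ into one element of $\RR^q$. This yields a vector
$\boldsymbol\xi\in(\RR^q)^V$ with $V\le2C_RKm'$. Each of the $2n$ blocks of
$(\uu,\vv)$ affects at most $(1+\eps)m'$ blocks of $\boldsymbol\xi$.

Let $\MM_k(\uu,\vv)$ consist of $\A_{k(1+\eps)m'}\boldsymbol\xi$ and of all
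outputs of $\vec R'$. These matrices are nested, and $\MM_k$ has at most
\begin{equation}\label{eq:rows}
 \big((1+\eps)k+3\eps K\big)\bar m
\end{equation}
rows. In this proof, $c$ denotes constants that depend only on
$\eps,C_R,C_B$. Decoding first $\boldsymbol\xi$ by Lemma~\ref{lem:ael} and
then the routers, we obtain:

\smallskip\noindent
$(*)$ \emph{Given a set $E$ of at most $k$ of the $2n$ blocks, $\MM_k$ is
$c$-decodable on the pairs $\uu,\vv\in\cF[\RR^{\bar m}]$ that have at most
$(k-|E|)/2$ non-zero blocks outside $E$.}
\smallskip

\emph{The matrix.}
For $\x\in\cF[\Sigma]$ put $\uu_i=\B_1\x_i$ and $\vv_i=\B_2\x_i$. Then
\begin{equation}\label{eq:tiers}
 \norm{\vv_i}\le C_B\norm{\x_i}\le C_B^2\norm{\uu_i}.
\end{equation}
Let $w\in(0,1)$ be a rational square, chosen small in terms of the constants
$c$, none of which depends on $w$. With $k=(2+2\eps)K$, define
\[
 \bPhi\x=\MM_k(\uu,w\vv),\qquad \bPhi_1\x=\MM_K(\uu,w\vv).
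\]
By \eqref{eq:rows}, these matrices have at most $(2+9\eps)K\bar m$ and
$(1+4\eps)K\bar m$ rows. This is within the claimed width.

Apply $(*)$ and \eqref{eq:lower} to $(\uu,0)$, with $E$ the block support of
$\uu$. Together with \eqref{eq:tiers} this gives
\[
 \norm{\uu}\le c\norm{\MM_K(\uu,0)}\le c\norm{\bPhi_1\x}+cw\norm{\uu}.
\]
For small $w$ we conclude that
\begin{equation}\label{eq:first}
 \norm{\x}\le c_1\norm{\bPhi_1\x}\le c_1\norm{\bPhi\x}
\end{equation}
with a constant $c_1$. It remains to decode $\y=\bPhi\x+\ev$. Write
$\nu=\norm{\ev}+2^{-t}\norm{\x}$, and let $T$ be the block support of $\x$.

\emph{One refinement step.}
Suppose that we know $\hat\x$ and $\Delta>0$ such that
\begin{equation}\label{eq:valid}
 \norm{\hat\x-\x}\le\Delta\quad\text{and}\quad\nu\le w^2\Delta .
\end{equation}
We compute an estimate with error at most $\Delta/2$. Put
$\hat\vv_i=\B_2\hat\x_i$. Then $\y-\MM_k(0,w\hat\vv)$ equals $\MM_k(\uu,0)$ up
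to noise of norm $cw\Delta$. Using $(*)$ with $E=\emptyset$, we find
$\tilde\uu$ with $\norm{\tilde\uu-\uu}\le cw\Delta$. Let
\[
 \Omega=\{i:\norm{\tilde\uu_i}>\sqrt w\,\Delta/K\}.
\]
Each $i\in\Omega\setminus T$ contributes more than $\sqrt w\Delta/K$ to the
error of $\tilde\uu$, and $|T|\le K$. Therefore, for small $w$,
\[
 |\Omega\setminus T|\le c\sqrt wK\le\eps K,\qquad
 \norm{\uu|_{T\setminus\Omega}}\le2\sqrt w\,\Delta .
\]
By \eqref{eq:tiers}, $\norm{\vv-\vv|_\Omega}\le c\sqrt w\Delta$. Thus $\y$
equals $\MM_k(\uu,w\vv|_\Omega)$ up to noise of norm $cw^{3/2}\Delta$.

Now let $E$ consist of the blocks indexed by $\Omega$ in both tiers. Outside
$E$, the pair $(\uu,w\vv|_\Omega)$ has at most $|T\setminus\Omega|$ non-zero
blocks, and
\[
 |E|+2|T\setminus\Omega|=2|T\cup\Omega|\le(2+2\eps)K=k .
\]
So $(*)$ recovers this pair with error $cw^{3/2}\Delta$. After division of the
second tier by $w$, we know $(\uu,\vv)$ with error $c\sqrt w\Delta$. Applying
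the decoder of $\B$ to every block gives $\x$ with error $c\sqrt w\Delta$,
which is at most $\Delta/2$ for small $w$.

\emph{The decoder.}
If $\y=0$, return zero; this is accurate by \eqref{eq:first}. Otherwise put
$\hat\x^0=0$ and $\Delta_j=2^{1-j}c_1\norm{\y}$. For $j=0,\dots,t-1$, run the
refinement step on $(\hat\x^j,\Delta_j)$. Take its output as $\hat\x^{j+1}$ if
$|E|\le k$ and the output is within $2\Delta_j$ of $\hat\x^j$. In all other
cases keep $\hat\x^j$. Return $\hat\x^t$.

If $\norm{\ev}>\norm{\y}$, then $\norm{\x}\le2c_1\norm{\ev}$ by
\eqref{eq:first} and $\norm{\hat\x^t}\le4\Delta_0\le8c_1\norm{\ev}$, so we are
done. Otherwise $\norm{\x}\le\Delta_0$. Let $j^*$ be the first $j<t$ with
$\nu>w^2\Delta_j$, or $j^*=t$ if there is none. By induction, all steps before
$j^*$ satisfy \eqref{eq:valid} and are accepted. Hence
$\norm{\hat\x^{j^*}-\x}\le\Delta_{j^*}$. The remaining steps move the estimate
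by at most $4\Delta_{j^*}$ in total. Finally, either
$\Delta_{j^*}<\nu/w^2$ or $\Delta_{j^*}=\Delta_t\le c\nu$.
\end{proof}

\section{Efficiently constructible routers}\label{sec:routers}

We need hash graphs of constant degree that are almost acyclic on any given
set and come from a very short list. We use two published tools.

\emph{Linear extractors} \cite{RRV}; see \cite{CDS} for this formulation. For
$\kappa\le\ell$ and $0<\theta<1/2$ there is $a=O(\log^3(\ell/\theta))$ such
that, if $\kappa\ge a$, one can efficiently construct $2^a$ linear maps
$\psi_y:\FF_2^\ell\to\FF_2^{\kappa-a}$ with the following property. If $Z$ is
uniform on any set of size at least $2^\kappa$, then the total variation
distance of $\psi_y(Z)$ from uniform is at most $\theta$ on average over $y$.
The statement remains true when $a$ is increased.

\emph{Almost independent bits} \cite{NN}. From a seed of
$O(k+\log\log M+\log(1/\xi))$ bits one can efficiently generate $M$ bits, any
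$k$ of which are within total variation distance $\xi$ of uniform.

\begin{lemma}\label{lem:hash}
Fix $D\ge2$. Let $X\ge4$, $0<\theta<1/2$ and
$\tau=\log(\theta^{-1}\log X)$. There is $a=O(\tau^3)$ such that, for all
$n\le X$ and $2^a\le K\le X$, one can construct $W=2^{O(\tau^4)}$ maps
\[
 \Gamma_\omega:[n]\times[D]\to[32D^2K],\qquad\omega\in[W],
\]
in time polynomial in $X$ and $W$, with the following property. Every
$U\subseteq[n]$ with $|U|\le K$ has subsets $U_\omega$ such that
\begin{enumerate}
\item each $i\in U$ belongs to all but at most $\theta W$ of them;
\item $\Gamma_\omega$ is injective on $U_\omega\times[D]$ after one pair
$(i,p)$ is deleted for each $i\in U_\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=\lceil\log K\rceil$, and regard $[n]$ as a subset of
$\FF_2^{\lceil\log n\rceil}$. Take a linear extractor on
$\FF_2^{\lceil\log n\rceil}\times\FF_2^\kappa$ with error $\theta/4$. We may
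choose $a\ge\log(1/\theta)$ depending only on $X$ and $\theta$. Put
$b=2^{a+2}$ and $r=\lceil\log(8/\theta)\rceil$, and let $Q$ be the power of
two in $[2bD,4bD)$.

Generate values $f_p(i)\in[Q]$, for $p\in[D]$ and $i\in[n]$, such that any
$2r$ of them are within $Q^{-r}$ of uniform. This takes
$O(r\log Q+\log\log X)=O(\tau^4)$ seed bits. Let $\omega$ consist of this seed
and the extractor seed $y$, and set
\[
 \Gamma_\omega(i,p)=\big(\psi_y(i,0),\,p,\,f_p(i)\big).
\]
There are $2^{\kappa-a}DQ\le32D^2K$ cells. Let $G_\omega(U)$ be the bipartite
graph that joins each $i\in U$ to its $D$ cells. We claim that for non-empty
$U$ with $|U|\le K$, and uniformly random $i\in U$ and $\omega$,
\begin{equation}\label{eq:cycle}
 \Pr[\,i\text{ lies on a cycle of }G_\omega(U)\,]\le\theta .
\end{equation}

Call $\psi_y(i,0)$ the \emph{bucket} of $i$. Choose
$Y\subseteq\FF_2^\kappa$ of size $\lceil2^\kappa/|U|\rceil$, so that
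$2^\kappa\le|U\times Y|\le2^{\kappa+1}$. The fibres of $\psi_y$ with more than
$b$ points of $U\times Y$ have more than twice the average size. On average
over $y$, they therefore contain at most a fraction $\theta/2$ of
$U\times Y$. By linearity, the fibre through $(i,z)$ contains $(i',z)$ for
every $i'$ in the bucket of $i$. Thus, except with probability $\theta/2$, the
bucket of $i$ contains at most $b$ elements of $U$.

Fix such a pair $(i,y)$. Any cycle through $i$ stays in its bucket. It is
described by distinct elements $i=i_1,\dots,i_j$, $j\ge2$, and labels
$p_1,\dots,p_j$ with $f_{p_h}(i_h)=f_{p_h}(i_{h+1})$, where indices are
cyclic. Consecutive labels differ, so these equations involve disjoint pairs
of values. For $j\le r$, each of the at most $b^{j-1}D^j$ descriptions holds
with probability at most $2Q^{-j}$. A longer cycle contains a path from $i$
with $r$ such equations. There are at most $(bD)^r$ possible paths, each of
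probability at most $2Q^{-r}$. Since $bD/Q\le1/2$, the total probability is at
most
\[
 \frac2b\sum_{j\ge2}2^{-j}+2^{1-r}\le\frac\theta2 .
\]
This proves \eqref{eq:cycle}.

By \eqref{eq:cycle}, some $i\in U$ lies on a cycle for at most $\theta W$
seeds. Remove it and repeat until $U$ is empty. Let $U_\omega$ consist of the
elements that, for the seed $\omega$, were not on a cycle at the moment of
their removal. The first property is immediate. The graph
$G_\omega(U_\omega)$ is a forest, since the element of a cycle that was
removed first could not belong to $U_\omega$. Root each tree at a cell, and
delete for every $i$ the edge to its parent. Each cell has at most one parent,
which gives the second property.
\end{proof}

\begin{proposition}\label{prop:routers}
Fix $\eps\in(0,1]$ and $\bar n$.
\begin{enumerate}
\item[(a)] Let $\cF$ be the hierarchical supports of a tree with $n$ leaves in
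which $2\le s_l\le n_l\le\bar n$ on all levels. An $(m_0,\eps,C_R)$-router for
$\cF$, with $m_0$ and $C_R$ depending only on $\eps$ and $\bar n$, can be
constructed in time $2^{O(n\log n)}$.
\item[(b)] Let $N$ be sufficiently large in terms of $\eps$, let
$K\le n\le N$, and let $\cF$ be all subsets of $[n]$ of size at most $K$. An
$(m_0,\eps,C_R)$-router for $\cF$, with $m_0=2^{O((\log\log N)^{12})}$ and
$C_R$ depending only on $\eps$, can be constructed in time polynomial in $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sketch} there is $\eta=\eta(\eps)$, with $1/\eta\ge2$ an
integer, such that every $\RR^D$ has an $\eta D$-sketch with at most
$\eps D/2$ rows. Its kernel $\cK$ has dimension $d$ with $D\le(1+\eps)d$, and
\begin{equation}\label{eq:spread}
 \norm{\vec c|_J}\le\norm{\vec c}/24\qquad(\vec c\in\cK,\ |J|\le\eta D).
\end{equation}
Fix a rational isomorphism $\iota:\RR^d\to\cK$. As $D$ will be a constant,
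$\iota$ changes norms only by constant factors.

(a) Let $D=\bar n/\eta$ and $K=\prod_ls_l$. We first show, by a counting
argument of the kind used in \cite{IR}, that a suitable graph exists. Consider
a set $U$ of $k\ge1$ leaves inside a union of three members of $\cF$. Since
$s_l\ge2$, it has at most $\min\{k,3K2^{-j}\}$ ancestors at height $j\ge1$,
and thus at most $k\log(12K/k)$ in total. It is determined by listing, in
breadth-first order, the occupied children of each ancestor. Hence there are
at most $(12K/k)^{\bar nk}$ such sets.

Let $Q=12K\cdot8^{1/\eta}$ and $\Gamma(i,p)=(p,f_p(i))$, with independent
uniform values $f_p(i)\in[Q]$. Reveal the $kD$ cells of $U$ one by one. Each
repeats an earlier one with probability at most $k/Q$. The probability of at
least $\eta Dk=\bar nk$ repetitions is therefore at most
\[
 2^{Dk}(k/Q)^{\eta Dk}=4^{-Dk}(k/12K)^{\bar nk}.
\]
Since $\sum_k4^{-Dk}<1$, some $\Gamma$ gives every such $U$ at least
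$(1-\eta)D|U|$ cells. Exhaustive search finds it in time $2^{O(n\log n)}$.

By Hall's theorem and \eqref{eq:spread}, Lemma~\ref{lem:threshold} applies
with $\cC=\cK$. Take $m_0=d$, let $\vec R=\vec G(\Id\otimes\iota)$, and let
$\vec R'$ be empty. There are $DQ=O(K)$ rows, and each block affects at most
$D\le(1+\eps)d$ of them.

(b) Let $D=1/\eta$ and $\lambda=\log\log N$. By Lemma~\ref{lem:sketch} there
is $\Lambda=2^{O(\lambda^3)}$, $\Lambda\ge2$, such that $k$-sketches with at
most $\Lambda k$ rows are available in all dimensions up to $X=N^3$. Put
$\theta=\eps/(2\Lambda^2)$. In Lemma~\ref{lem:hash} we then have
$\tau=O(\lambda^3)$, $a=O(\lambda^9)$ and $W=2^{O(\lambda^{12})}$.

A router for $2^aK$ out of $2^an$ blocks is also a router for $K$ out of $n$
blocks that are $2^a$ times longer. We may thus assume
$2^a\le K\le n\le N^2$. Apply Lemma~\ref{lem:hash} with $3K$ in place of $K$.

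Let $m_0=Wd$. Cut a block into $W$ segments and apply $\iota$ to each,
obtaining $\vec c\in\cK^W\subseteq\RR^{WD}$. Let $\HH$ be a $\theta WD$-sketch
on $\RR^{WD}$, and define
\[
 \cC=\{(\vec c,24\HH\vec c):\vec c\in\cK^W\}.
\]
This encoding changes norms by constant factors. Send coordinate $p$ of
segment $\omega$ of block $i$ to the \emph{shared} cell
$(\omega,\Gamma_\omega(i,p))$. Give every coordinate of $24\HH\vec c$, for
every block, a \emph{private} cell.

Let $|U|\le3K$. By Lemma~\ref{lem:hash}, this assignment becomes injective on
$U$ after deleting from each block a set $J_i$ made of at most $\theta W$
whole segments and one coordinate of every other segment. By \eqref{eq:nsp} and
\eqref{eq:spread},
\[
 \norm{\vec c|_{J_i}}\le\frac{\norm{\vec c}}{24}+2\norm{\HH\vec c}
 +\frac{\norm{\vec c}}{24}=\frac{\norm{(\vec c,24\HH\vec c)}}{12}.
\]
So $J_i$ is light, and by Lemma~\ref{lem:threshold} the signal can be decoded
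stably from the cells.

Let $\vec R$ output the shared cells. There are $96D^2KW=O(Km_0)$ of them, and
each block affects at most $WD\le(1+\eps)m_0$. The private cells form a vector
of dimension at most $N^3$ with at most $K\Lambda\theta WD$ non-zero entries.
Let $\vec R'$ output a sketch of it. This needs at most
$K\Lambda^2\theta WD\le\eps Km_0$ rows. The decoder recovers the private cells
from this sketch, runs Algorithm~\ref{alg:threshold} and inverts $\iota$.
\end{proof}

Each use of Proposition~\ref{prop:routers}(b) permits a nearly exponential
jump in the number of levels. This is why a fixed number of applications of
Theorem~\ref{thm:lift} is enough, and why the constant does not grow with $L$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In any fixed dimension, a Vandermonde matrix with $2k$ rows is a two-tier
matrix of width $k$ for the $k$-sparse vectors. Its first $k$ rows form the
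first tier, and it is decoded by trying all supports. This covers bounded $N$,
so assume that $N$ is large in terms of $\eps$ and $\bar n$.

Put $\lambda=\log\log N$ and $N'=\bar n^{\lceil\lambda^{13}\rceil}$. Then
$N'<N$, so \eqref{eq:hyp} forces $L>\lceil\lambda^{13}\rceil$. Choose $\eps'$
with $(1+11\eps')^3\le1+\eps/2$, and use $\eps'$ in all routers. We proceed
from the leaves upwards.
\begin{enumerate}
\item On the lowest $\ell_0$ levels use a Vandermonde matrix whose width is
their total sparsity. This is at least $2^{\ell_0}$. Choose the constant
$\ell_0$ so that the width exceeds the threshold $qm_0/\eps'$ of
Theorem~\ref{thm:lift} for the routers of Proposition~\ref{prop:routers}(a).
There is no circularity, because this threshold does not depend on $C_B$.
\item Add the next $\lceil\sqrt\lambda\rceil$ levels by Theorem~\ref{thm:lift}
and Proposition~\ref{prop:routers}(a). Their tree has $(\log N)^{o(1)}$
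leaves, so the search takes time $N^{o(1)}$. The width is now at least
$2^{\sqrt\lambda}$.
\item Add the rest of the lowest $\lceil\lambda^{13}\rceil$ levels. Treat them
as a single level, with $K$ the product of their $s_l$ and $n\le N'$ the
product of their $n_l$. This only enlarges the model.
Proposition~\ref{prop:routers}(b), applied with $N'$, gives the threshold
$2^{O((\log\lambda)^{12})}\le2^{\sqrt\lambda}$. The width is now at least
$2^{\lambda^{13}}$.
\item Add all remaining levels, again as a single level. Here the threshold is
$2^{O(\lambda^{12})}\le2^{\lambda^{13}}$.
\end{enumerate}
We obtain a two-tier matrix for $\Sigma_{\vec s}$ of width $(1+\eps/2)S$ whose
constant depends only on $\eps$ and $\bar n$. Rescale it so that
$\norm{\bPhi}\le1$. Its first tier gives the second statement. For the first,
let $\x'$ be a closest point of $\Sigma_{\vec s}$ to $\x$. It is a restriction
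of $\x$, so $\norm{\x'}\le\norm{\x}$. Decode $\x'$, treating
$\bPhi(\x-\x')$ as additional noise of norm at most
$\dist(\x,\Sigma_{\vec s})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
For bounded $n$, let $\MM=\A\otimes\Id_m$ with $\A$ a $2s\times n$ Vandermonde
matrix. Decode each of the $m$ coordinates across the blocks, and then each
block. For large $n$, note that by \eqref{eq:lower} the matrix $\B$ is a
two-tier matrix of width $m$, with all rows in the first tier. Apply
Theorem~\ref{thm:lift} and Proposition~\ref{prop:routers}(b) with $\eps/22$,
$K=s$ and $N=n$.
\end{proof}

We finish with three standard arguments that show in what sense
Theorem~\ref{thm:main} is optimal. Suppose that $\bPhi$ has $M$ rows, that
$\norm{\bPhi}\le1$, and that \eqref{eq:lower} holds on $\Sigma_{\vec s}$.

First, if $n_l\ge2s_l$ on some level, there are two disjoint hierarchical
supports of size $S$. Every vector on their union is a difference of two
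signals, so $M\ge2S$. Likewise, the second statement of
Theorem~\ref{thm:main} requires at least $S$ rows.

Second, a Kronecker product with one factor per level cannot reach this bound
in deep hierarchies. Suppose that $n_l\ge2s_l$ on all levels. A factor with
fewer than $2s_l$ rows annihilates a non-zero $2s_l$-sparse vector. Its
Kronecker product with standard basis vectors on the other levels is a
difference of two signals. Hence $M\ge2^LS$.

Third, some assumption on the lowest levels is necessary. There are at least
$(n_1/4s_1)^{s_1/2}$ subsets of $[n_1]$ of size $s_1$ with pairwise
intersections smaller than $s_1/2$ \cite[Lem.~10.12]{FR}. Place a single one
in each chosen block. The images of these signals lie in the $\ell_1$-ball of
radius $s_1$ and are $s_1/C$ apart. Comparing volumes gives
\[
 M\ge\frac{s_1\log(n_1/4s_1)}{2\log(1+2C)} .
\]
If $n_1/s_1$ is a power of $N$, then $M=O(S)$ with bounded $C$ forces
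$s_2\cdots s_L=\Omega(\log N)$. Thus the number of levels in \eqref{eq:hyp}
cannot be reduced below order $\log\log N$. We have not tried to optimise the
exponent $13$.

\section{Conclusions}

For hierarchies whose lowest $(\log\log N)^{13}$ levels have bounded
branching, $(2+\eps)S$ deterministic measurements allow efficient and
$\ell_1$-stable recovery of every signal. If $n_l\ge2s_l$ on some level, this
is within a factor $1+\eps/2$ of what identifiability alone requires. The
quadratic overhead of certified Kronecker products is therefore not a price
that every guaranteed system must pay.

The result is asymptotic. Its stability constant is very large, and the
construction becomes non-trivial only in very high dimension, so we do not
propose it as a practical design. It also concerns the $\ell_1$-norm only. Our
matrices are not shown to have the Euclidean HiRIP, and the guarantees of
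Ref.~\cite{HiHTP} do not apply to them. We leave open whether the Euclidean
HiRIP can be achieved in deterministic polynomial time with $O(S)$ rows.

\begin{thebibliography}{99}

\bibitem{DIPW} K.~Do Ba, P.~Indyk, E.~Price, and D.~P. Woodruff, ``Lower
bounds for sparse recovery,'' in \emph{Proc. SODA}, 2010.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to
Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{BDMS} A.~S. Bandeira, E.~Dobriban, D.~G. Mixon, and W.~F. Sawin,
``Certifying the restricted isometry property is hard,'' \emph{IEEE Trans.
Inf. Theory}, vol.~59, 2013.

\bibitem{TP} A.~M. Tillmann and M.~E. Pfetsch, ``The computational complexity
of the restricted isometry property, the nullspace property, and related
concepts in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60,
2014.

\bibitem{BCDH} R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde,
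``Model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
2010.

\bibitem{HiHTP} I.~Roth, M.~Kliesch, A.~Flinth, G.~Wunder, and J.~Eisert,
``Reliable recovery of hierarchically sparse signals for Gaussian and
Kronecker product measurements,'' \emph{IEEE Trans. Signal Process.}, vol.~68,
2020, arXiv:1612.07806.

\bibitem{RFKEW} I.~Roth, A.~Flinth, R.~Kueng, J.~Eisert, and G.~Wunder,
``Hierarchical restricted isometry property for Kronecker product
measurements,'' arXiv:1801.10433, 2018.

\bibitem{FGREW} A.~Flinth, B.~Gro{\ss}, I.~Roth, J.~Eisert, and G.~Wunder,
``Hierarchical isometry properties of hierarchical measurements,''
arXiv:2005.10379, 2020.

\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and
D.~Kutzarova, ``Explicit constructions of RIP matrices and related problems,''
\emph{Duke Math. J.}, vol.~159, 2011.

\bibitem{KM} C.~K\"ummerle and D.~G. Mixon, ``Explicit restricted isometries
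with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.

\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J.
Strauss, ``Combining geometry and combinatorics: A unified approach to sparse
signal recovery,'' in \emph{Proc. Allerton}, 2008.

\bibitem{IR} P.~Indyk and I.~Razenshteyn, ``On model-based RIP-1 matrices,''
in \emph{Proc. ICALP}, 2013, arXiv:1304.3604.

\bibitem{BBC} B.~Bah, L.~Baldassarre, and V.~Cevher, ``Model-based sketching
and recovery with expanders,'' in \emph{Proc. SODA}, 2014, arXiv:1402.1035.

\bibitem{AEL} N.~Alon, J.~Edmonds, and M.~Luby, ``Linear time erasure codes
with nearly optimal recovery,'' in \emph{Proc. FOCS}, 1995.

\bibitem{GI} V.~Guruswami and P.~Indyk, ``Linear-time encodable/decodable
codes with near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf.
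Theory}, vol.~18, 1972.

\bibitem{BIR} R.~Berinde, P.~Indyk, and M.~Ru\v{z}i\'c, ``Practical
near-optimal sparse recovery in the $\ell_1$ norm,'' in \emph{Proc. Allerton},
2008.

\bibitem{Price} E.~Price, ``Efficient sketches for the set query problem,'' in
\emph{Proc. SODA}, 2011.

\bibitem{DR} M.~Dietzfelbinger and M.~Rink, ``Applications of a splitting
trick,'' in \emph{Proc. ICALP}, 2009.

\bibitem{CRVW} M.~Capalbo, O.~Reingold, S.~Vadhan, and A.~Wigderson,
``Randomness conductors and constant-degree lossless expanders,'' in
\emph{Proc. STOC}, 2002.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and
their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006.

\bibitem{RRV} R.~Raz, O.~Reingold, and S.~Vadhan, ``Extracting all the
randomness and reducing the error in Trevisan's extractors,'' \emph{J. Comput.
Syst. Sci.}, vol.~65, 2002.

\bibitem{CDS} M.~Cheraghchi, F.~Didier, and A.~Shokrollahi, ``Invertible
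extractors and wiretap protocols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58,
2012.

\bibitem{NN} J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient
constructions and applications,'' \emph{SIAM J. Comput.}, vol.~22, 1993.

\end{thebibliography}

\end{document}
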